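# Global Inexact Newton Methods without Lipschitz Estimates

Claude

*Autonomous unpublished manuscript*

## Contents

- 0\. Introduction
- 1\. Theoretical Background
  - 1.1 Local inexact Newton method
  - 1.2 Global estimates along the Newton path
- 2\. Derivation of the Algorithm
- 3\. Optimality of the Bounds
- References

### Abstract

An affine covariant inexact Newton continuation method is presented that uses no Lipschitz constant, no estimate of one, and no information about the solution. Its inner solver is assumed to meet prescribed relative errors. The method converges whenever the Newton path reaches a solution through points where the Jacobian is nonsingular and locally Lipschitz continuous. Let $H$ be the maximum and $\Lambda$ the mean of the Kantorovich quantity along this path. The local convergence domain is reached after $O(H)$ linear solves. For injective maps, $O(\Lambda\log 2\Lambda+\Lambda^2/\nu)$ solves suffice, where $\nu\le\infty$ is the number of binary digits the inner solver can deliver. The mean can be exponentially smaller than the maximum. Each of the two bounds has optimal worst-case order among deterministic methods. For the term $\Lambda^2/\nu$, this is proved in a matrix-free model in high dimension.

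## 0. Introduction

In very large nonlinear systems $F(x)=0$, Newton corrections come from an inner iteration, and the Jacobians are often so ill-conditioned that residual norms say little about errors. One therefore wants a global Newton method that is *affine covariant*, i.e. unchanged when $F$ is replaced by $AF$ with $A$ nonsingular, and that asks the inner solver only for some correct leading digits.

The global convergence theorem of DEUFLHARD [8, Theorem 2] is a model for such a method. Its damping factors and its accuracy condition, however, contain $F'(x^*)^{-1}$, and the damping factors also contain a Lipschitz constant. The algorithm of [8], developed further in [9], substitutes computable estimates. Its analysis assumes that these are right up to a factor of two, and yields natural monotonicity but not convergence. Later work may be grouped as follows.

a) Natural monotonicity permits cycles, as shown by ASCHER/OSBORNE [3]. This led to the restrictive test of BOCK/KOSTINA/SCHLÖDER [5]. The backward step control of POTSCHKA [16] provably converges to the end of a generalized Newton path. It needs a step parameter below a problem dependent threshold, and it measures inexactness by residuals.

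b) NESTEROV [13] and POLYAK/TREMBA [15] reach the local convergence domain in $O(1+Q)$ steps. Here $Q=\omega\beta^2\|F(x^0)\|$, where $\omega$ is a Lipschitz constant of $F'$ and $\beta$ bounds its inverse. Backtracking removes the need to know these constants. YUDIN/GASNIKOV [20] include inexact steps and prove this order optimal for Gauss–Newton type methods, on a class containing underdetermined systems. But $Q$ depends on the scaling of the equations, and it charges the worst constants to the whole iteration.

c) For polynomial systems, SHUB [17] bounded the number of continuation steps by an *integral* of local constants along the path. Algorithms with such bounds are due to BELTRÁN/LEYKIN [4], DEDIEU/MALAJOVICH/SHUB [6] and LEE [10], among others. They need computable *upper* bounds for the nonlinearity. Point evaluations give only lower bounds, so that estimated step sizes may be too large (cf. TIMME [18]).

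The present paper obtains an integral bound as in c) from point evaluations alone, provided that $F$ is injective. This covers strictly monotone maps and maps satisfying Hadamard's condition on $\mathbb R^n$. Without injectivity, the same algorithm still converges, under weaker assumptions on $F$ than those of [8, Theorem 2]. For problems on $\mathbb R^n$, it matches the order in b) for *every* scaling $AF$ at once. The method is not the bare damped iteration of [8], since it also uses corrector steps and restarts.

The bound $O(H)$ alone follows easily from classical continuation. To my knowledge, the bound in terms of $\Lambda$ and the matching lower bounds are new. Section 1 supplies the estimates, among them a test that excludes path jumping. Section 2 contains the algorithm and the main result, Theorem 5. Section 3 proves the lower bounds. Exact arithmetic is assumed throughout.

## 1. Theoretical Background

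Let $D\subseteq\mathbb R^n$ be open, $F\in C^1(D,\mathbb R^n)$, $x^0\in D$ and $F(x^0)\ne0$. The norm is arbitrary, and $B(x,r)$ denotes an open ball. A vector $s$ *solves* $F'(x)\Delta=b$ *with accuracy* $\varepsilon$ if

$$\|s-\Delta\|\le\varepsilon\|\Delta\| . \tag{1.1}$$

This is the criterion of YPMA [19], and it is the kind of accuracy required from the inner solver in [8, Section 2]. The best accuracy that may be requested is denoted by $\delta\in[0,\frac14]$, and

$$\nu:=\log_2(1/\delta)\in[2,\infty].$$

A solver with a fixed accuracy in $(\frac14,1)$ can be brought to accuracy $\frac14$ by a fixed number of iterative refinement steps.

If $F'(x)$ is nonsingular, let $r(x)$ be the supremum of all $r>0$ with $B(x,r)\subseteq D$ and

$$\|F'(x)^{-1}(F'(u)-F'(u'))\|\le\frac{\|u-u'\|}{r},\qquad u,u'\in B(x,r). \tag{1.2}$$

Put $r(x)=0$ if $F'(x)$ is singular or if no such $r$ exists. Then (1.2) holds for every finite $r\in(0,r(x)]$. Thus $1/r(x)$ is a local affine covariant Lipschitz constant.

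### 1.1 Local inexact Newton method

For an equation $F(u)=y$, consider the iteration

$$\begin{aligned}
\text{a)}\quad& s^i\ \text{ solves }\ F'(u^i)\Delta^i=y-F(u^i)\ \text{ with accuracy }\ \varepsilon_i:=\max\bigl(\delta,\,2^{-1-2^i}\bigr),\\
\text{b)}\quad& u^{i+1}:=u^i+s^i,\qquad i=0,1,\dots
\end{aligned}\tag{1.3}$$

Put $\pi_m:=\prod_{i<m}2\varepsilon_i$, so that $\pi_m\le2^{-m}$. The following lemma is a variant of the standard local results [7], [19].

**Lemma 1** *Let $F(\bar x)=y$, let $\rho$ be finite with $0<\rho\le r(\bar x)$, and let $\|u^0-\bar x\|\le\rho/4$. Then (1.3) is well defined, and*

$$\|u^m-\bar x\|\le\pi_m\,\rho/4,\qquad m\ge0 .$$

**Proof.** Let $e_i:=\|u^i-\bar x\|/\rho$ and assume $e_i\le\varepsilon_i\le\frac14$, as is true for $i=0$. The Banach perturbation lemma gives $\|F'(u^i)^{-1}F'(\bar x)\|\le\frac43$. Taylor's formula and (1.2) then give $\|u^i+\Delta^i-\bar x\|\le\frac23e_i^2\rho$. Hence

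$$e_{i+1}\le\tfrac23e_i^2+\varepsilon_i\bigl(e_i+\tfrac23e_i^2\bigr)\le2\varepsilon_ie_i\le2\varepsilon_i^2\le\varepsilon_{i+1},$$

and the claim follows by induction. ∎

For $p\ge1$, let $m(p)$ be the least $m$ with $\pi_m\le2^{-p}$. Then

$$\text{a)}\quad m(2p)\le2m(p),\qquad\qquad\text{b)}\quad m(p)\le2+\log_2p+2p/\nu . \tag{1.4}$$

Indeed, the factors $2\varepsilon_i$ do not increase, and for $i\ge\log_2p$ they are at most $\max(2^{-\nu/2},2^{-p})$.

### 1.2 Global estimates along the Newton path

The basic assumption is that a regular Newton path exists:

**(A)** There is a continuous $\bar x:[0,1]\to D$ with $\bar x(0)=x^0$ such that, for all $\tau$,

$$F(\bar x(\tau))=(1-\tau)F(x^0),\qquad r(\bar x(\tau))>0 .$$

Its end point $x^*:=\bar x(1)$ is a zero of $F$. Singular Jacobians and other zeros are allowed away from the path. By the inverse function theorem, $\bar x$ is of class $C^1$. Define

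$$\begin{aligned}
\text{a)}\quad& v(\tau):=\|\bar x'(\tau)\|=\|F'(\bar x(\tau))^{-1}F(x^0)\|,\\
\text{b)}\quad& \rho(\tau):=\min\bigl(r(\bar x(\tau)),v(\tau)\bigr),\qquad h(\tau):=v(\tau)/\rho(\tau),\\
\text{c)}\quad& H:=\max_{0\le\tau\le1}h(\tau),\qquad\Lambda:=\int_0^1h(\tau)\,d\tau .
\end{aligned}\tag{1.5}$$

Thus $h$ is the Kantorovich quantity of the path, bounded below by $1$. All these quantities are affine covariant, and

$$1\le\Lambda\le H,\qquad\Lambda\le1+\int_{\bar x}\frac{\|dx\|}{r(x)} . \tag{1.6}$$

**Lemma 2** *Assume (A). For $\sigma,\tau\in[0,1]$, put $\ell:=\bigl|\int_\sigma^\tau h\bigr|$. Then*

$$\begin{aligned}
\text{a)}\quad&\|F'(\bar x(\tau))^{-1}F'(\bar x(\sigma))\|\le e^\ell,\qquad v(\tau)\le e^\ell v(\sigma),\qquad\rho(\tau)\le e^\ell\rho(\sigma),\\
\text{b)}\quad&|1/h(\tau)-1/h(\sigma)|\le2|\tau-\sigma|,\\
\text{c)}\quad&2H\le e^{2\Lambda}.
\end{aligned}$$

**Proof.** If $r=\infty$ somewhere, then $F$ is affine, $h\equiv1$, and the claims are obvious. Otherwise let $r(x)>0$ and $\|y-x\|=\theta r(x)$ with $\theta<1$. The perturbation lemma and (1.2) give

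$$\|F'(y)^{-1}F'(x)\|\le(1-\theta)^{-1},\qquad r(y)\ge(1-\theta)r(x).$$

In particular, $r$ and $h$ are continuous along the path. Multiply each of these inequalities over a partition of the path between $\sigma$ and $\tau$, taken in either direction. Under refinement, the sum of the numbers $\theta$ tends to $|\int_\sigma^\tau v/r|\le\ell$. This proves the first inequality in a) and $r(\bar x(\tau))\le e^\ell r(\bar x(\sigma))$. The other two inequalities in a) follow.

By a), $|\ln h(\tau)-\ln h(\sigma)|\le2\ell$. So $h$ is Lipschitz continuous with $|h'|\le2h^2$ almost everywhere, which gives b). Finally, if $h(\tau_0)=H$, then b) yields

$$\Lambda\ge\int_0^1\frac{d\tau}{1/H+2|\tau-\tau_0|}\ge\tfrac12\ln(1+2H).\qquad∎$$

A point $x$ is called *$\tau$-close* if $\|x-\bar x(\tau)\|\le\rho(\tau)/8$.

**Lemma 3** *Assume (A). If $x$ is $\sigma$-close, $\sigma\le\tau\le1$ and $\tau-\sigma\le1/(12h(\sigma))$, then $\|x-\bar x(\tau)\|\le\rho(\tau)/4$.*

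**Proof.** Lemma 2 b) gives $h\le\frac65h(\sigma)$ on $[\sigma,\tau]$, so $\ell\le\frac1{10}$. By Lemma 2 a),

$$\|x-\bar x(\tau)\|\le\frac{\rho(\sigma)}8+\int_\sigma^\tau h\rho\le e^{1/10}\Bigl(\frac18+\frac1{10}\Bigr)\rho(\tau)<\frac{\rho(\tau)}4 .\qquad∎$$

**Remark.** If $h$ were known, one could take steps of length $1/(12h)$, each with one solve of accuracy $\frac14$. Every full step would contribute at least $\frac1{14}$ to $\int h$, so $14\Lambda+1$ solves would suffice.

Since $h$ is unknown, trial steps may be too long, and a test for closeness is needed. The test used here takes a simplified Newton correction with the Jacobian frozen at $x^0$, the one point known to lie on the path. For $u\in D$ and $\tau\in[0,1]$, let $s^0$ and $\bar s$ solve

$$F'(x^0)\Delta=-F(x^0),\qquad F'(x^0)\bar\Delta=(1-\tau)F(x^0)-F(u),$$

both with accuracy $\frac14$. The pair $(u,\tau)$ *passes the $p$-digit test* if

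$$\|\bar s\|\le2^{-p}\|s^0\| . \tag{1.7}$$

**Lemma 4** *Assume (A), and let $p\ge1$.*

a) *If $\|u-\bar x(\tau)\|\le2^{-p}e^{-2\Lambda}\rho(\tau)/4$, then $(u,\tau)$ passes the test.*

b) *If $F$ is injective on $D$, $p\ge6\Lambda+4$, and $(u,\tau)$ passes the test, then $u$ is $\tau$-close.*

**Proof.** Put

$$J:=F'(\bar x(\tau)),\qquad d:=J^{-1}\bigl(F(u)-F(\bar x(\tau))\bigr),\qquad\theta:=\|F'(x^0)^{-1}Jd\|/v(0).$$

By (1.1), $\frac35\theta\le\|\bar s\|/\|s^0\|\le\frac53\theta$.

a) By (1.2), $\|d\|\le\frac98\|u-\bar x(\tau)\|$. Moreover $\rho(\tau)\le v(\tau)\le e^\Lambda v(0)$. Hence $\theta\le e^\Lambda\|d\|/v(0)\le\frac9{32}2^{-p}$, and (1.7) follows.

b) Lemma 2 gives $v(0)\le e^\Lambda H\rho(\tau)\le\frac12e^{3\Lambda}\rho(\tau)$. Since $e^4<2^6$,

$$\|d\|\le e^\Lambda\theta\,v(0)\le\tfrac56e^{4\Lambda}2^{-p}\rho(\tau)\le\rho(\tau)/16 .$$

Consider the map $y\mapsto y-J^{-1}(F(y)-F(u))$ on the closed ball of radius $\rho(\tau)/8$ about $\bar x(\tau)$. It has Lipschitz constant at most $\frac18$ and moves the center by $\|d\|$. It is therefore a contraction of this ball into itself. Its fixed point $y$ satisfies $F(y)=F(u)$, so $y=u$ by injectivity. ∎

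Part b) uses no quantitative property of $F$ away from the path. This is why the main bound will depend on $\Lambda$ alone.

## 2. Derivation of the Algorithm

Let $\mathcal N_m(x,\tau)$ be the result of $m$ steps (1.3) with $u^0=x$ and $y=(1-\tau)F(x^0)$. For $x=\bar x(\sigma)$ and $\sigma<\tau$, the first of these is a damped inexact Newton step for $F$ with damping factor $(\tau-\sigma)/(1-\sigma)$. The others are corrector steps. For $\tau=1$, all steps are ordinary inexact Newton steps.

If an iterate leaves $D$, or if the inner solver breaks down at a singular Jacobian, the result is *failure*. Failure is handed on by later operations and passes no test.

**Algorithm.** Compute $s^0$. For $p=1,2,4,\dots$, put $m:=m(2p)$ and $N=N_p:=p(m+1)$, and perform the following *round*, always with the $p$-digit test.

1. *Uniform sweep.* Put $x:=x^0$. For $j=1,\dots,N$, put $x:=\mathcal N_1(x,j/N)$. Then put $x:=\mathcal N_N(x,1)$. If $(x,1)$ passes the test, go to step 3.

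2. *Adaptive sweep.* Put $(x,\tau,\lambda):=(x^0,0,1)$. While $\tau<1$, but at most $p$ times, make the trial
$$\tau':=\min(1,\tau+\lambda),\qquad u:=\mathcal N_m(x,\tau').$$
If $(u,\tau')$ passes the test, put $(x,\tau,\lambda):=(u,\tau',2\lambda)$. Otherwise halve $\lambda$. If $\tau<1$ after $p$ trials, end the round without output.

3. *Undamped steps.* Return $z_p:=\mathcal N_N(x,1)$.

The uniform sweep is classical [14, Section 10.4], and so is step size control by halving and doubling [1]. A round takes at most $4N_p+1$ linear solves and $O(N_p)$ evaluations of $F$. The exact corrections do not change when $F$ is replaced by $AF$. Hence $F$ and $AF$ have the same set of possible runs.

**Theorem 5** *Assume (A), and let the inner solver meet the requested accuracies in the sense of (1.1). Suppose that one of the following holds:*

$$\text{a)}\quad N_p\ge12H,\qquad\qquad\text{b)}\quad F\text{ is injective on }D\text{ and }p\ge61\Lambda . \tag{2.1}$$

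*Then round $p$ returns a point with*

$$\|z_p-x^*\|\le\pi_{N_p}\,\rho(1)/4 . \tag{2.2}$$

*In particular, $z_p\to x^*$. Moreover, for every $k\ge1$, after at most*

$$C\,\bigl(W+\log_2k+k/\nu\bigr) \tag{2.3}$$

*linear solves a point with error at most $2^{-k}\rho(1)/4$ has been returned, and all later outputs satisfy the same bound. Here $C$ is an absolute constant, and*

$$W=H\ \text{ in general},\qquad W=\min\Bigl(H,\ \Lambda\log_2(2\Lambda)+\frac{\Lambda^2}{\nu}\Bigr)\ \text{ if $F$ is injective on $D$}. \tag{2.4}$$

**Proof.** By Lemma 1, (2.2) holds if step 3 is entered with a $1$-close point.

*Case a).* Lemmas 3 and 1, with $\pi_1=\frac12$, show inductively that the $j$-th point of the uniform sweep is $j/N$-close. The next $N$ steps reduce the error to at most $2^{-N}\rho(1)/4$. Since $p\le N/2$ and $e^{2\Lambda}\le2^{3H}\le2^{N/4}$, Lemma 4 a) shows that the test is passed.

*Case b).* As $p\ge6\Lambda+4$, Lemma 4 b) applies to every test of the round. If the test in step 1 is passed, nothing remains to be shown. Otherwise the adaptive sweep is run, and its current point $x$ is always $\tau$-close. It suffices to show that this sweep, run without a limit on the number of trials, makes at most $p$ of them.

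A trial with $\lambda\le1/(12h(\tau))$ is accepted. Indeed, Lemmas 3 and 1 give $\|u-\bar x(\tau')\|\le2^{-2p}\rho(\tau')/4$, and $2^{-p}\le e^{-2\Lambda}$, so Lemma 4 a) applies.

Next, at all times,

$$\lambda\,h(\tau)\ge1/24 . \tag{2.5}$$

This is true initially. It is true after a rejection, because a rejected trial has $\lambda h(\tau)>\frac1{12}$. For an accepted trial, (2.5) and Lemma 2 b) give

$$1/h\le26\lambda\quad\text{on }[\tau,\tau'] . \tag{2.6}$$

Hence $2\lambda h(\tau')\ge\frac1{13}$, and (2.5) is preserved.

Let $n_+$ and $n_-$ count the accepted and rejected trials up to some moment. By (2.6), an accepted trial with $\tau'<1$ has $\int_\tau^{\tau'}h\ge\frac1{26}$. Thus $n_+\le26\Lambda+1$. By (2.5) and Lemma 2 c),

$$2^{n_+-n_-}=\lambda\ge\frac1{24H}\ge\frac{e^{-2\Lambda}}{12},$$

so $n_-\le n_++3\Lambda+4$. Altogether $n_++n_-\le55\Lambda+6\le61\Lambda\le p$. This proves (2.2).

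*Work.* By (1.4), $2N_p\le N_{2p}\le4N_p$, and $N_1\le3$. The rounds up to $p$ therefore take $O(N_p)$ solves. Let $p$ be the first round in which $N_p\ge m(k)$ and one of the conditions (2.1) holds. These properties persist in later rounds, and $N_p\le4\max(12H,m(k))$.

If $F$ is injective, let $p'<122\Lambda$ be the first power of two with $p'\ge61\Lambda$. Then also $N_p\le\max(N_{p'},4m(k))$, where

$$N_{p'}\le p'\bigl(4+\log_2p'+4p'/\nu\bigr).$$

Together with (1.4) b), this gives (2.3) and (2.4). ∎

For $\delta=0$, one has $\pi_N=2^{1-2^N}$, and the terms containing $\nu$ vanish. The undamped steps then converge R-quadratically.

**Corollary 6** *Let $D$ be open and convex, and let $A$ be any nonsingular matrix. Assume that the path component $D_0$ of $x^0$ in $\{x\in D:\|AF(x)\|\le\|AF(x^0)\|\}$ is compact, that $AF'$ has Lipschitz constant $\omega$ on $D$, and that $\|(AF'(x))^{-1}\|\le\beta$ on $D_0$. Then (A) holds, and Theorem 5 applies with*

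$$H\le\max\bigl(1,\ Q_A,\ \beta\|AF(x^0)\|/d_0\bigr),$$

*where $Q_A:=\omega\beta^2\|AF(x^0)\|$ and $d_0:=\operatorname{dist}(D_0,\partial D)\in(0,\infty]$.*

**Proof.** The path exists locally by the inverse function theorem. As long as it exists, it stays in $D_0$ and has speed at most $\beta\|AF(x^0)\|$. By compactness it extends to $[0,1]$. On $D_0$ one has $r\ge\min(d_0,1/(\omega\beta))$. ∎

For $A=F'(x^*)^{-1}$, these hypotheses follow from those of [8, Theorem 2]. Every system covered there is thus solved without knowledge of $A$ or $\omega$. For $D=\mathbb R^n$, one obtains $W\le\max(1,\inf_AQ_A)$, with the infimum over all admissible $A$. Up to an absolute factor, this is the bound of [13], [15] for the best possible scaling.

**Example.** Let $F(x)=x^3+\mu x+1+\mu$ on $D=(-3,3)$, with $0<\mu\le1$, $x^0=1$ and $x^*=-1$. The locally optimal strategy (1.18) of [8] takes steps of length at most $F'(x^k)/18$. Its first iterate in $[-\sqrt\mu,\sqrt\mu]$ is therefore at least $\sqrt\mu/2$, and its steps in this interval are at most $2\mu/9$. So it needs at least $6\mu^{-1/2}$ steps. Both $H$ and $Q_A$ are at least of order $1/\mu$.

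On the other hand, $F'(x)\ge\frac34(|x|+\sqrt\mu)^2$ gives $r(x)\ge(|x|+\sqrt\mu)/10$ on $[-1,1]$. By (1.6), $\Lambda\le1+20\ln(1+\mu^{-1/2})$.

**Remark.** The test (1.7) with $p\sim\Lambda$ presupposes a working precision that grows with $\Lambda$. Rounding errors are not analyzed here, and the constants have not been tuned for practical use.

## 3. Optimality of the Bounds

In this section the norm is Euclidean, $D=\mathbb R^n$ and $x^0=0$. A deterministic method chooses each query as a function of the earlier answers. Two kinds of query are considered.

a) A *full query* at $x$ returns $F(x)$ and $F'(x)$.

b) A *matrix-free query* at $x$, with a vector $b$, returns $F(x)$, $F'(x)b$, $F'(x)^Tb$, and some $s$ that solves $F'(x)\Delta=b$ with accuracy $\delta$.

The method *succeeds* when it queries a point of $B(x^*,r(x^*))$. An output is counted as a query.

Let $\mathcal F_n(M)$ be the class of $C^1$ diffeomorphisms $F$ of $\mathbb R^n$ with $F(0)\neq0$, globally Lipschitz Jacobian, bounded inverse Jacobian, and $\Lambda\le M$. Its members satisfy all assumptions made on $F$ in [8, Theorem 2].

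**Theorem 7** *There are absolute constants $c>0$ and $M_0$ such that the following holds for all $M\ge M_0$ and every deterministic method, even one that knows $M$.*

a) *For $n\ge2$, some $F\in\mathcal F_n(M)$ requires more than $cM\log_2M$ full queries.*

b) *For $0<\delta\le\frac14$ and $n\ge M^2$, some $F\in\mathcal F_n(M)$, with admissible answers $s$, requires more than $cM^2/\nu$ matrix-free queries.*

c) *Some non-injective $F:\mathbb R\to\mathbb R$ satisfying (A), $H\le M$ and $\Lambda\le20\ln M$ requires more than $cM$ full queries.*

Each solve of the algorithm takes at most two matrix-free queries, and a full query can simulate a matrix-free one. For $M\ge M_0$ and $n\ge M^2$, the deterministic matrix-free complexity of $\mathcal F_n(M)$ is therefore

$$\Theta\bigl(M\log M+M^2/\nu\bigr).$$

By the remark after Lemma 3, it would be $O(M)$ if $h$ were known. Part c) shows that the general bound $O(H)$ is sharp, and that without injectivity no bound subexponential in $\Lambda$ is possible.

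The proofs use resisting oracles in the sense of NEMIROVSKY/YUDIN [12]. The solution is hidden near an unknown abscissa $a$. A query reveals on which side of $a$ it lies only if it is extremely close to a certain curve. The method must thus perform a bisection in which every comparison is expensive.

Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and call $t$ the *abscissa* of $x$. Fix $0<\eta\le\frac1{32}$ and a unit vector $\hat e\in\mathbb R^{n-1}$. For a map $\Phi(t,y)=(t,\phi(t,y))$, put

$$F_-(x):=\bigl(t-1,\ \phi(x)\bigr),\qquad F_+(x):=\bigl(t-1,\ \tfrac14\phi(x)+2\eta\hat e\bigr).$$

A point $x$ is a *hit* if $\|\phi(x)\|<4\eta$.

**Lemma 8** *Let $a\in[\frac14,\frac34]$. Let $\Phi\in C^2$ have bounded second derivative, with $\Phi(0)=0$ and*

$$\begin{aligned}
\text{a)}\quad&\|\Phi'(x)-I\|\le\tfrac12,\\
\text{b)}\quad&|t-a|\,\|\Phi''(t,y)\|\le2,\\
\text{c)}\quad&\phi(t,y)=Py\ \text{ for }|t-a|\le4\eta,\text{ with a constant matrix }P .
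\end{aligned}\tag{3.1}$$

*Let $\mathcal X$ be a finite set of points with $|t-a|>4\eta$. Then there is an $F\in\mathcal F_n(1+40\ln(1/\eta))$ that equals $F_+$ near each hit in $\mathcal X$ with $t>a$, and equals $F_-$ near all other points of $\mathcal X$. No point of $\mathcal X$ lies in $B(x^*,r(x^*))$.*

**Proof.** Define

$$\psi(t):=\begin{cases}t,&t\le a-\eta,\\ a-2\eta+\eta^2/(a-t),&a-\eta\le t\le a-\eta^2/2 .\end{cases}\tag{3.2}$$

Extend $\psi$ so that $\psi'$ is positive and Lipschitz continuous and $\psi(t)=t$ for large $t$. The solution of $\psi(t^*)=1$ satisfies

$$a-t^*=\eta^2/(1-a+2\eta)\in[\eta^2,4\eta^2].$$

Choose $R\in(3\eta,4\eta)$ larger than $\|\phi(x)\|$ for all hits $x\in\mathcal X$. On $\mathbb R^{n-1}$, take a smooth vector field with compact support in $B(0,4\eta)$ that equals $-(\ln4)(u-\frac83\eta\hat e)$ on $B(0,R)$. Its flow $K_\alpha$ satisfies

$$K_1(u)=\tfrac14u+2\eta\hat e,\qquad\|K_1(u)\|>\eta\qquad\text{for }\|u\|<R .$$

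Take smooth functions $\alpha,\chi$ with values in $[0,1]$. Let $\alpha(t)=0$ for $t\le a$ and $\alpha(t)=1$ for $t\ge a+\eta$. Let $\chi(u)=1$ for $\|u\|\le\eta/2$ and $\chi(u)=0$ for $\|u\|\ge\eta$. Put

$$\Psi_1(t,u):=\bigl(t,K_{\alpha(t)}(u)\bigr),\qquad\Psi_2(t,u):=\bigl(t+\chi(u)(\psi(t)-t),\,u\bigr),$$

$$F:=\Psi_2\circ\Psi_1\circ\Phi-(1,0).$$

Each of the three factors is a diffeomorphism whose Jacobian is bounded, Lipschitz continuous and boundedly invertible. So the same holds for $F$. Near the image under $\Phi$ of a hit in $\mathcal X$ with $t>a$, the map $\Psi_2\circ\Psi_1$ equals $(t,K_1(u))$. Near the images of all other points of $\mathcal X$, it is the identity. This gives the asserted agreement with $F_\pm$.

Since $F(0)=(-1,0)$, the Newton path consists of the points $x=\Phi^{-1}(t,0)$, $0\le t\le t^*$, with $\tau=\psi(t)$. Its speed with respect to $t$ is at most $2$. For such a point, put $\gamma:=a-t\ge\eta^2$. Then

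$$r(x)\ge\gamma/10 . \tag{3.3}$$

To see this, consider the ball $B(x,\gamma/10)$.

- If $\gamma\ge2\eta$, then $F=F_-$ on the ball. The Lipschitz constant of $F'(x)^{-1}F'$ there is at most $2\cdot2/(0.9\gamma)<10/\gamma$.
- If $\gamma<2\eta$, then $x=(t,0)$. Since $\|P\|\le\frac32$, one has $F(t',y')=(\psi(t')-1,Py')$ on the ball. Here $\psi'(t)\ge\eta^2/\gamma^2$, and $|\psi''|\le2\eta^2/(0.9\gamma)^3$ almost everywhere. So the Lipschitz constant is below $3/\gamma$.

By (1.6) and (3.3),

$$\Lambda\le1+\int_0^{t^*}\frac{20\,dt}{a-t}\le1+40\ln(1/\eta).$$

Finally, $r(x^*)\le\psi'(t^*)/\psi''(t^*)\le2\eta^2$. Hence $B(x^*,r(x^*))$ lies in the slab $|t-a|\le6\eta^2$, which does not meet $\mathcal X$. ∎

For parts a) and b) of Theorem 7, the map $\phi$ is built while the method runs, without changing earlier answers. The oracle keeps a closed interval $\mathcal I$, the *window*, which starts as $[\frac14,\frac34]$ and only shrinks. Once a hit has been processed, its abscissa lies outside the window. Hits to the right of the window are answered according to $F_+$, and all other queries according to $F_-$.

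At the end, $a$ is chosen in the window so that Lemma 8 applies to the set of all query points. The resulting $F$ reproduces all answers, and the method has not succeeded on it.

**Proof of Theorem 7 a).** It suffices to treat $n=2$, since appending identity components changes neither $r$ nor $\Lambda$. The construction repeats, on many scales, the familiar fact that a query can only raise the error to a fixed power (cf. the double logarithmic bound in [2]).

Let $q$ be a large even integer, and put

$$J:=4^q,\qquad\ell_j:=2^{-1-jq},\qquad4\eta:=\ell_J\,2^{-q4^q}.$$

Fix a smooth function $\zeta$ on $\mathbb R^2$, supported in the closed unit ball, with $\zeta(0)=1$. Start with $\phi(t,y)=y$.

There are $J$ stages of $q^2/2$ queries each. Stage $j=0,\dots,J-1$ starts with a window $\mathcal I_j$ of length $\ell_j$, at distance more than $\ell_j$ from all earlier abscissae. Within this stage, put

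$$w:=\ell_{j+1},\qquad\theta_i:=\ell_j\,2^{-q4^i},$$

so that $\theta_0=w$. A query $z=(t,y)$ is processed as follows.

1. If $t\in\mathcal I$, give $z$ a *rank* $i$. It is one more than the largest rank of an earlier ranked query of this stage with abscissa within distance $w$ of $t$, or $1$ if there is none. Put $d:=\theta_{i-1}/4$. If the closed ball of radius $d$ about $z$ contains no earlier query, add $\pm\theta_i\,\zeta((\cdot-z)/d)$ to $\phi$, with the sign chosen so that $|\phi(z)|\ge\theta_i$.
2. If $z$ has rank $q$, *cut* the window: delete $(t-2qw,t+2qw)$ and keep the longer remaining piece.
3. In every case, shorten the window by $w$ at both ends.

Each added bump vanishes near all earlier queries.

*The window.* By rule 2, no rank exceeds $q$. A query of rank $q$ ends a chain of $q$ queries of this stage whose abscissae lie within $(q-1)w$ of its own. Different cuts are at least $2qw$ apart, so their chains are disjoint. A stage therefore has at most $q/2$ cuts. The window length stays at least

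$$2^{-q/2}\ell_j-\tfrac q2\cdot2qw-\tfrac{q^2}2\cdot2w=(2^{q/2}-2q^2)\,w .$$

For large $q$, the last window of the stage thus contains a closed interval of length $w$ at distance more than $w$ from all abscissae. Take this interval as $\mathcal I_{j+1}$. Finally, let $a$ be the midpoint of $\mathcal I_J$.

*Smoothness.* One has $\theta_i/\ell_j=(\theta_{i-1}/\ell_j)^4$ and $\theta_{i-1}/\ell_j\le2^{-q}$. A bump of stage $j$ therefore has gradient $O(2^{-3q})$ and Hessian $O(2^{-2q}/\ell_j)$. For large $q$, any sum of bumps of this stage has gradient of norm at most $\frac12$ and Hessian of norm at most $1/\ell_j$.

The abscissae of their supports lie within $\ell_{j+1}/4$ of $\mathcal I_j$, and at distance more than $\frac34\ell_{j+1}$ from $\mathcal I_{j+1}$. So different stages have disjoint supports, and (3.1) a) holds at all times. The supports of stage $j$ lie in $|t-a|\le2\ell_j$, which gives (3.1) b). No support meets the origin or the slab over $\mathcal I_J$, and that slab contains no query. The remaining hypotheses of Lemma 8 follow, with $P=1$.

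*Hits.* A query $z$ of rank $i$ satisfies $|\phi(z)|\ge\theta_i$. This is clear if a bump was added. Otherwise an earlier query $z'$ lies within $d\le w/4$ of $z$. By the choice of $\mathcal I_j$ and by rule 3, $z'$ is a ranked query of the same stage. Its rank is at most $i-1$, so by induction

$$|\phi(z)|\ge\theta_{i-1}-\tfrac32d\ge\theta_i .$$

As $\theta_i\ge\theta_q\ge4\eta$, no query inside the current window is a hit.

By Lemma 8, $q^24^q/2$ queries do not suffice for some $F$ with

$$\Lambda\le1+40\ln(1/\eta)\le60\,q\,4^q .$$

Taking the largest even $q$ with $60\,q\,4^q\le M$ proves the claim. ∎

**Proof of Theorem 7 b).** Put

$$k:=\lfloor M/223\rfloor,\qquad w:=4^{-k},\qquad\eta:=w^4,\qquad T:=\lfloor k^2/(5\nu)\rfloor .$$

Then $1+40\ln(1/\eta)\le M$. It will be shown that $T$ queries do not suffice.

Fix a smooth $\zeta\ge0$ on $\mathbb R$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\zeta(\cdot-j)=1$. The map $\phi$ has the form

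$$\phi(t,y)=(I-\delta S)y-g(t),\qquad g(t)=w^3\sum_{j\text{ active}}\zeta(t/w-j)\,e_j,\qquad S=\sum_{i=1}^mu_iv_i^T .$$

The $v_i$ are orthonormal, and the $u_i$ and $e_j$ together are orthonormal. In particular $\|S\|\le1$. Initially both sums are empty. The matrix $S$ is built during the run, as in lower bounds for linear equations [11].

Call a unit vector *fresh* if it is orthogonal to all $u_i,v_i,e_j$ chosen so far. Two operations are applied to vectors $z\in\mathbb R^{n-1}$.

- *Fixing $Sz$.* If $z$ has a nonzero component orthogonal to all $v_i$, normalize it and append it as $v_{m+1}$. Then append a fresh $u_{m+1}$.
- *Fixing $S^Tz$.* If $z$ has a nonzero component orthogonal to all $u_i$ and $e_j$, normalize it and append it as $u_{m+1}$. Then append a fresh $v_{m+1}$.

A product that has been fixed is not changed by later operations.

*Answers.* Consider a query at $x=(t,y)$ with $b=(b_1,b_2)$. Activate each inactive index $j\in\{1,\dots,4^k-1\}$ with $|t-jw|\le w$, using a fresh $e_j$. Then fix $Sy$, $Sb_2$ and $S^Tb_2$. This determines $F_\pm(x)$, $F_\pm'(x)b$ and $F_\pm'(x)^Tb$ permanently. A query creates at most nine vectors, and $9T\le n-1$, so fresh vectors exist.

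If $x$ is a hit with $t\in\mathcal I$, *cut* the window: delete $(t-3w,t+3w)$ and keep the longer piece.

As the inexact solution, return $s=(b_1,\ b_2+b_1g'(t))$ for $F_-$. For $F_+$, replace $b_2$ by $4b_2$. In both cases the exact solution $\Delta=(b_1,\Delta_2)$ satisfies $s-\Delta=(0,-\delta S\Delta_2)$. So $s$ has accuracy $\delta$, whatever the final $S$ is.

*There are fewer than $k$ cuts.* Suppose that a $k$-th cut occurs, and consider that moment. Let $U,V$ be the matrices with columns $u_i,v_i$, where $m\le3T$, and put $G:=U^TV$. By freshness, each leading principal submatrix of $G$ has a zero last row or a zero last column. Hence

$$|\det(G-\delta I)|=\delta^m . \tag{3.4}$$

Let $(t_l,y_l)$, $l=1,\dots,k$, be the queries that caused the cuts. Their abscissae are at least $3w$ apart. So the vectors $g(t_l)$ are mutually orthogonal, and each has norm at least $w^3/2$. Let $E$ have the orthonormal columns $g(t_l)/\|g(t_l)\|$. Then $U^TE=0$.

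Each $y_l$ lies in the range of $V$. Define the $m\times k$ matrix $Y$ by requiring that $VY$ have the columns $y_l/\|g(t_l)\|$. Since these queries are hits,

$$(V-\delta U)Y=E+Z,\qquad\|Z\|\le8w\sqrt k\le2^{-k-2}$$

for large $k$. As $\|V-\delta U\|\le\frac54$, it follows that $\|Y\xi\|\ge\frac12\|\xi\|$ for all $\xi\in\mathbb R^k$. Multiplication by $U^T$ gives

$$\|(G-\delta I)Y\xi\|=\|U^TZ\xi\|\le2^{-k}\|Y\xi\| .$$

Thus $G-\delta I$ has $k$ singular values not exceeding $2^{-k}$, and all others are at most $2$. By (3.4), $2^{-\nu m}\le2^{m-k^2}$. Therefore

$$k^2\le(\nu+1)m\le\tfrac92\nu T<k^2,$$

a contradiction.

*Conclusion.* As long as at most $k$ cuts have been made, the window has length at least $(2^{k-1}-6)w$. For large $k$, this exceeds $6wT$. So the final window contains a point $a$ at distance more than $3w$ from all abscissae, and $g(t)=0$ for $|t-a|\le w$. Moreover $g$ vanishes outside $(0,1)$, $\|g'\|=O(w^2)$ and $\|g''\|=O(w)$. Hence (3.1) holds with $P=I-\delta S$, and Lemma 8 applies. ∎

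**Proof of Theorem 7 c).** Answer $\lfloor M/200\rfloor$ queries according to a fixed smooth function $f<0$ with $f(t)=t-1$ for $t\le\frac78$. Put $\eta:=10/M$. The closed $4\eta$-neighborhoods of the queries have total length below $\frac12$, so some $a\in[\frac14,\frac34]$ avoids them.

With $\psi$ from (3.2), let $F=\psi-1$ for $t\le a-\eta^2/2$ and $F=f$ for $t\ge a+\eta$. Join these pieces smoothly. Then $F$ is not injective, and it agrees with $f$ near every query.

Its Newton path is $[0,t^*]$. As in Lemma 8, $r(t)\ge(a-t)/10$ on the path, and no query lies in $B(t^*,r(t^*))$. The speed $v$ at the point $t$ is $1/\psi'(t)=\min(1,(a-t)^2/\eta^2)$. Therefore

$$H\le10/\eta=M,\qquad\Lambda\le1+20\ln(1/\eta)\le20\ln M .\qquad∎$$

Theorem 7 treats the two bounds in (2.4) separately. It does not determine the complexity for injective maps when $H$ and $\Lambda$ are both prescribed, and it makes no statement about randomized methods.
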